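# Particle rolling with harmonic block sampling: sharp worst-case bounds on state revisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many stored states a particle must revise per observation in order to follow the rolling window posterior of a state space model. The model is stationary and generates the data. No mixing condition is imposed, but the conditional mutual information between a state and the observations on either side of it is at most $d$. For window size $L+1$ and importance weights of variance at most $\epsilon\le1$, the optimal worst-case long-run average number of revisions has order
$$d\sqrt{\epsilon^{-1}\log(1+\epsilon L/d)},$$
provided that $d$ and $L/d$ exceed an absolute constant. For fixed $d$, this is $\sqrt L$ with equal weights and $\sqrt{\log L}$ for any fixed positive variance. Sampling with one block size and full refreshes must simulate at least order $\sqrt L$ states per observation in the worst case. The upper bound is attained by a new block update that uses exact conditional densities, and it counts revisions rather than arithmetic operations. The lower bounds hold in linear Gaussian models whose persistence depends on $L$.

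*Keywords*: Block sampling; Effective sample size; Importance sampling; Lower bound; Mutual information; Rolling window estimation; State space model

## 1 Introduction

Rolling window estimation of a state space model produces a sequence of posterior distributions, each obtained from the last by adding one observation and deleting another. A simulated path of states from yesterday's posterior should therefore be mostly reusable today. Awaya and Omori (2018) exploit this through double block sampling. They redraw a block of $K$ states at each end of the window, correct for the rest by importance weights, and refresh the whole path when the effective sample size becomes small. They prove that the target distribution is correct and that one component of the weight variance decreases with $K$. This leaves open how much of the path has to change at all.

The nearest quantitative results rely on forgetting. Block sampling in sequential Monte Carlo is due to Doucet et al. (2006). The choice of a smoothing lag is analysed under strong mixing by Olsson et al. (2008) and Alenlöv and Olsson (2019). For Markov random fields, Feng, Vishnoi and Yin (2019) and Feng, He, Sun and Yin (2019) update samples quickly after a change of the model, under weak dependence conditions such as that of Dobrushin and Shlosman. Chopin et al. (2013) study the frequency of refreshes caused by a static parameter, and Nguyen (2026) studies the cost of revising a point decision in a Bernoulli model. To our knowledge, there is no earlier sharp bound on path revisions that is uniform in the persistence of the states.

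We give such a bound for correctly specified stationary models, assuming only that a conditional mutual information is at most $d$. The construction combines blocks of all sizes at harmonic rates. It keeps the weight variance below a prescribed level at every date, for almost every data sequence. The matching lower bound applies to every sampler that stores its path explicitly. For a fixed, sufficiently large $d$, the worst-case costs per observation are as follows.

| Sampler | Accuracy required | Cost |
|---|---|---|
| One block size and full refreshes | weight variance $\le1$ | $\Omega(\sqrt L)$ states simulated |
| Any | equal weights | $\Theta(\sqrt L)$ states revised |
| Non-random schedule of redraws | average $E[W\log W]\le1/2$ | $\Theta(\log L)$ states simulated |
| Any | weight variance $\le1$ | $\Theta(\sqrt{\log L})$ states revised |

The upper bounds assume access to exact conditional distributions. The scheduled sampler needs only fully adapted block draws, posterior draws of one state, and their densities. The optimal sampler also needs further integrals, and we make no claim about its running time.

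Section 2 sets up the problem and shows the limit of a single block size. Section 3 describes the new samplers, and Section 4 establishes their properties. Section 5 gives the example that proves optimality, and Section 6 concludes. All proofs are in the Appendix.

## 2 Rolling samplers in state space models

### 2.1 Rolling window estimation and state revisions

Let $y_t$ be the observation, $\alpha_t$ the state and $\theta$ the static parameter, and write $x_t=(\theta,\alpha_t)$. We assume that $(x_t,y_t)_{t\in\mathbb Z}$ is stationary and that, for every $i$,
$$(x_{<i},y_{<i})\ \text{ and }\ (x_{>i},y_{\ge i})\ \text{ are independent given } x_i. \tag{1}$$
This allows $y_t$ to be correlated with $\alpha_{t+1}$, as in models with leverage. All spaces are standard Borel, and the laws of $(\theta,\alpha_{s:t},y_{s:t})$ have densities with respect to products of $\sigma$-finite measures. Expectations refer to data generated by the model, with $\theta$ drawn from its prior. The prior may be a point mass.

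Fix $L\ge4$, put $s=t-L$, and let $\pi_t$ be the law of $x_{s:t}$ given $y_{s:t}$. A *rolling sampler* holds a path $X^t=(X^t_s,\dots,X^t_t)$ and a weight $W_t\ge0$ at each date $t\ge L$. Both are functions of $y_{0:t}$ and of an independent random seed, and
$$E[W_t\varphi(X^t)\mid y_{0:t}]=\int\varphi\,d\pi_t$$
for all bounded measurable $\varphi$. The sampler has *tolerance* $\epsilon\in[0,1]$ if
$$\operatorname{Var}(W_t\mid y_{0:t})\le\epsilon\quad\text{almost surely, for every }t. \tag{2}$$
Then $N$ independent copies have a population effective sample size (ESS) of at least $N/(1+\epsilon)$. The usual threshold $N/2$ corresponds to $\epsilon=1$.

The *revision rate* is
$$R=\limsup_{T\to\infty}\frac1T\sum_{t=L+1}^{L+T}E\,\#\{i:\ s\le i<t,\ X^t_i\ne X_i^{t-1}\}.$$
A change of $\theta$ counts as $L$ revisions. We call $t-i$ the *age* of state $i$ at date $t$.

Let $\|\cdot\|$ be the total variation distance, taken as a supremum over events. Condition (2) implies
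$$e_t\equiv E\big\|\operatorname{Law}(X^t\mid y_{0:t})-\pi_t\big\|\le\tfrac12E|W_t-1|\le\tfrac12\sqrt\epsilon. \tag{3}$$
Our lower bounds for samplers of tolerance $\epsilon$ use only (3). They therefore also apply to a labelled particle of an interacting system, whenever that particle satisfies (3).

### 2.2 Information bound

Some restriction on the model is needed, since otherwise every observation could overturn the whole path. With $m=\lceil L/4\rceil$, define
$$\mathcal I_L=\max\big\{I(x_0;y_{0:L-1}\mid y_{-m:-1}),\ I(x_0;y_{-L:-1}\mid y_{0:m-1})\big\},$$
where $I$ denotes conditional mutual information. We consider models with $\mathcal I_L\le d$ for an integer $d\ge1$.

The quantity $\mathcal I_L$ measures the gain of smoothing over prediction. If $\theta$ is known and there are $S$ states, then $\mathcal I_L\le\log S$, however slowly the chain moves. By the chain rule, an unknown parameter adds $I(\theta;y_{1:L+m})-I(\theta;y_{1:m})$ to the information given $\theta$. This term is bounded in $L$ whenever $I(\theta;y_{1:n})=(p/2)\log n+O(1)$ for some $p$.

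The optimal rate will be
$$B=d\sqrt{\epsilon^{-1}\log(1+\epsilon L/d)},$$
with $B=\sqrt{dL}$ when $\epsilon=0$. Note that
$$B\ge0.8\min\{d/\sqrt\epsilon,\ \sqrt{dL}\}. \tag{4}$$

### 2.3 The limit of a single block size

**Example 1.** For an integer $\ell\ge1$ and $0<\kappa\le1/100$, consider the stationary scalar model
$$y_t=\beta\alpha_t+\omega_t,\qquad \alpha_{t+1}=\phi\alpha_t+\sqrt{1-\phi^2}\,\eta_t,\qquad \phi=e^{-1/\ell},\quad\beta=\sqrt{\kappa/\ell}. \tag{5}$$
The errors are independent standard normal variables, and the parameters are known. Let $\zeta_k$ be the standardized innovation of $y_k$ given $y_{0:k-1}$.

**Lemma 2.1.** *In model (5), $\mathcal I_L\le\kappa$. If $X^*$ is drawn from $\pi_t$ given $y_{0:t}$, then $\operatorname{Cov}(X_i^*,\zeta_k)\ge\beta/40$ for all $s\le i,k\le t$ with $|i-k|\le3\ell$.*

*Proof.* See Appendix A.1.

Given a block size $K$, call a date a *refresh* if some state of age in $(K,L-K]$ is revised. Let $f$ be the upper limit of the time average of the refresh probabilities. Double block sampling simulates at least $K$ states at every date and at least $L$ at a refresh. Its average cost is therefore at least $(K+Lf)/2$.

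**Proposition 2.1.** *Take $\ell=\lceil\sqrt L\rceil$ and $\kappa=1/100$ in (5). There is an absolute constant $c>0$ such that, for all sufficiently large $L$, every sampler of tolerance $1$ satisfies $K+Lf\ge c\sqrt L$ for every $K$.*

*Proof.* See Appendix A.2.

This covers the sampler of Awaya and Omori (2018) in its large-$N$ idealization, where the ESS takes its population value and resampling returns posterior draws. Better proposals or more inner particles do not remove the bound.

## 3 Particle rolling with harmonic block sampling

### 3.1 Harmonic block update

Let $\pi\ll q$ be densities of $(z_1,\dots,z_r)$, and let $\pi_k$ and $q_k$ be their marginal densities of $z_{1:k}$. Write $\chi^2(\pi\|q)=\int\pi^2/q-1$. The following update moves $q$ towards $\pi$ while disturbing the early coordinates very little.

**(A1) Harmonic block update with tolerance $\epsilon'>0$**

*Step 1.* If $\chi^2(\pi\|q)\le\epsilon'$, return $q'=q$.

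*Step 2.* Otherwise put $a_0=0$, $a_k=1/(r+1-k)$ and $w_0=1$. For $\tau>0$ and $k=1,\dots,r$, define recursively
$$\lambda_k=\sum_{j=0}^{k-1}(a_{j+1}-a_j)w_j,\qquad q_k'=\frac{q_k+\tau a_k\pi_k}{1+\tau\lambda_k},\qquad w_k=\frac{\pi_k}{q_k'}, \tag{6}$$
where $0/0=0$.

*Step 3.* Return $q'=q'_r$ for the largest $\tau$ such that $\chi^2(\pi\|q'_r)=\epsilon'$.

*Remark 1.* Recursion (6) is an implicit Euler step for a block sampler in continuous time. For $K<r$, that sampler redraws the last $K$ coordinates from their conditional law under $\pi$ at rate $w_{r-K}/\{K(K+1)\}$. The rate is proportional to the importance weight of the part of the path that is kept. This factor is what gives control of the variance.

### 3.2 Moving both ends of the window

We carry one extra state $x_{t+1}$ and divide time into *epochs* of $L+2-2m\ge L/2$ dates. At the first date $t$ of an epoch, we fix the *anchor* $c=t+1-m$. During the epoch, $n^+=t+1-c$ rises from $m$ to $L+1-m$, and $n^-=c-s$ falls from $L+1-m$ to $m$.

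The two sides of the anchor have a common description. Put
$$(Z_n,V_n)=(x_{c+n},y_{c+n-1})\ \text{ on the right},\qquad (Z_n,V_n)=(x_{c-n},y_{c-n})\ \text{ on the left}.$$
On either side the sequence is stationary, and $(Z_{<k},V_{\le k})$ is independent of $(Z_{>k},V_{>k})$ given $Z_k$. We use three conditional distributions.

- $\pi^n$ is the density of $Z_{1:n}$ given $(Z_0,V_{1:n})$.
- $P$ is the law of $x_c$ given the *core* observations $y_{c-m:c+m-1}$.
- For $n\ge m$, $b_n$ is the density of $Z_0$ given $V_{1-m:n}$ with respect to $P$, so that $b_m=1$.

Superscripts $\pm$ indicate the side. By (1), the posterior of $x_{s:t+1}$ is proportional to
$$b^-_{n^-}(x_c)\,b^+_{n^+}(x_c)\,P(dx_c)\ \pi^{-,n^-}\,\pi^{+,n^+}. \tag{7}$$
We replace each changing factor by one that moves more slowly.

Particles are moved by a *maximal agreement coupling* (Völlering (2016), Theorem 1.2). For densities $g$ and $g'$ on a finite product, this is a coupling $(Z,Z')$ with
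$$\Pr(Z_{1:k}\ne Z'_{1:k})=\|g_k-g_k'\|\quad\text{for all }k. \tag{8}$$
An explicit version is recalled in the Appendix.

**(A2) Rolling sampler with harmonic block sampling**

*Step 1: The two sides.* On each side set $q^1=\pi^1$. For $n\ge2$, apply (A1) with tolerance $\epsilon/4$ to the target $\pi^n_{n-1}$ and the current density $q^{n-1}$. Multiply the result by $\pi^n(z_n\mid z_{1:n-1})$ to obtain $q^n$.

*Step 2: The anchor.* Let $\delta=\sqrt\epsilon/10$ and $u_m=1$. For $n>m$, let $u_n(x)$ be the point of $[b_n(x)/(1+\delta),\ b_n(x)/(1-\delta)]$ nearest to $u_{n-1}(x)$.

If $\epsilon L<d$, replace Steps 1 and 2 by $q^n=\pi^n$ and $u_n=b_n$.

*Step 3: The particle.* Let $Q_{n^-,n^+}$ be the probability law obtained from (7) on replacing $b$ by $u$ and $\pi$ by $q$. Draw from it at the first date of an epoch. At each later date, first raise $n^+$ by one and then lower $n^-$ by one. In each of these two moves:

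- **3a** Couple the old and new anchor laws maximally.
- **3b** If the anchor value changes, redraw both sides. Otherwise update only the moving side, using (8) on the coordinates common to its old and new laws.

The weight is the density of the posterior (7) with respect to $Q_{n^-,n^+}$.

*Remark 2.* The observations to be deleted are known when the epoch begins. The left-hand laws are therefore computed for increasing $n$ and then used in reverse order, so deletion needs no reciprocal likelihood weight. A similar reversal underlies two-stack methods for sliding window aggregation (Tangwongsan et al. (2017)). Step 2 is the play operator of Krasnosel'skii and Pokrovskii (1989).

### 3.3 A version with a fixed schedule

Call a sampler *scheduled* if the states that it may revise at date $t$ form a non-random set $S_t$. Its cost $\bar R$ is the upper limit of the time average of $|S_t|$. For such samplers we use the entropy criterion
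$$\limsup_{T\to\infty}\frac1T\sum_{t=L+1}^{L+T}E[W_t\log W_t]\le\frac\epsilon2. \tag{9}$$
See Chatterjee and Diaconis (2018) for the role of this entropy in importance sampling. The schedule below is the binary counter familiar from Bentley and Saxe (1980).

**(A3) Scheduled block sampler**

Let $H=1+\lceil16d/\epsilon\rceil$. If $H$ exceeds the epoch length, draw from the posterior afresh at every date. Otherwise proceed as follows.

*Step 1.* Let $2^{v(n)}$ be the largest power of two dividing $n$, and put $K_n=\min\{n,H2^{v(n)}\}$. On each side, $q^n$ keeps the law of the first $n-K_n$ coordinates under $q^{n-1}$. It draws the other $K_n$ coordinates from their conditional law under $\pi^n$.

*Step 2.* Cut the epoch into $H$ stretches of nearly equal length. At the start of each stretch, draw the anchor given the observations common to all windows of that stretch. Then draw the two sides from $q^{-,n^-}$ and $q^{+,n^+}$.

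*Step 3.* Within a stretch, pass between $q^{n-1}$ and $q^n$, in either direction, by redrawing the coordinates after $n-K_n$. The weight is the density of the posterior with respect to the law of the particle.

## 4 Theoretical justification

### 4.1 Harmonic block update

Let $D$ denote the Kullback–Leibler divergence, and define the potential
$$\Gamma(\pi,q)=\sum_{k=1}^rD(\pi_k\|q_k).$$
The first lemma will show that one observation adds at most $d$ to its expectation. It uses the comparison behind the entropy bounds of Birch (1962).

**Lemma 4.1.** *If $\mathcal I_L\le d$, then on either side and for $2\le n\le L$,*
$$\sum_{k=1}^{n-1}I(Z_{1:k};V_n\mid Z_0,V_{1:n-1})\le d,\qquad \sum_{j=m+1}^{L}I(Z_0;V_j\mid V_{1-m:j-1})\le d.$$

*Proof.* See Appendix A.3.

The second lemma shows that a fall in the potential pays for all movement. Such accounting is standard in online optimization with switching costs (e.g. Chen et al. (2018)). The new feature is that harmonic rates bound the fall in $\Gamma$ from below by $\tau$ times the weight variance.

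**Lemma 4.2.** *Update (A1) is well defined. It returns a probability density $q'$ with marginals $q_k'$ and with $\chi^2(\pi\|q')\le\epsilon'$. If $\Gamma(\pi,q)<\infty$, then*
$$\Gamma(\pi,q)-\Gamma(\pi,q')\ \ge\ 2\Big\{\epsilon'\sum_{k=1}^r(r+1-k)\|q_k'-q_k\|^2\Big\}^{1/2}. \tag{10}$$

*Proof.* See Appendix A.4.

### 4.2 Revision rates

Applying the Cauchy–Schwarz inequality to (10) produces the square root of a harmonic sum. This is the origin of $\sqrt{\log L}$.

**Lemma 4.3.** *If $\mathcal I_L\le d$, then on either side in (A2),*
$$\sum_{n=2}^LE\sum_{k=1}^{n-1}\|q^n_k-q^{n-1}_k\|\le5LB,\qquad \sum_{n=m+1}^LE\int|u_n-u_{n-1}|\,dP\le13B.$$
*In the first expectation, $(Z_0,V_{1:n})$ has its law under the model.*

*Proof.* See Appendix A.5.

**Proposition 4.1.** *For every model of Section 2.1 with $\mathcal I_L\le d$ and every $\epsilon\in[0,1]$, sampler (A2) has tolerance $\epsilon$ and revision rate $R\le140B$.*

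*Proof.* See Appendix A.6.

**Proposition 4.2.** *For the same models and $\epsilon\in(0,1]$, sampler (A3) satisfies (9) and $\bar R\le CB^2/d$, where $C$ is an absolute constant.*

*Proof.* See Appendix A.7.

## 5 An example showing optimality

### 5.1 Linear Gaussian model with many time scales

**Example 2.** Let $h$ and $J$ be positive integers with $h4^J\le L$. For each level $j=1,\dots,J$, take $d$ copies of model (5) with
$$\ell_j=h4^{j-1},\qquad\kappa=\frac1{100J}.$$
All $dJ$ copies are independent, and their states and observations are stacked into vectors. Lemma 2.1 gives $\mathcal I_L\le d/100$.

Under the posterior, a level-$j$ state of age about $2\ell_j$ is slightly correlated with the latest innovations. A stored state that has not been revised since those innovations arrived is independent of them. Each level thus supplies a coin that is biased under the posterior and fair when left alone. The next lemma bounds the number of coins that must be turned over.

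**Lemma 5.1.** *Let $\sigma$ be uniform on $\{-1,1\}^J$. Let $\sigma^*$ have independent $\pm1$ coordinates with means at least $\mu\in[0,1]$. Suppose that $\sigma'$ is defined on the same space as $\sigma$ and that its law is within total variation distance $e\le3/4$ of the law of $\sigma^*$. Then*
$$2\sum_{j=1}^J\Pr(\sigma_j'\ne\sigma_j)\ge\frac{\mu J}8-8e\sqrt J.$$

*Proof.* See Appendix A.8.

### 5.2 Lower bounds

**Proposition 5.1.** *There are absolute constants $A,c>0$ with the following property. If $d\ge A$, $L\ge Ad$ and $\epsilon\in[0,1]$, then $h$ and $J$ in Example 2 can be chosen so that*

*(i) every sampler of tolerance $\epsilon$ has $R\ge cB$;*

*(ii) if $\epsilon>0$, every scheduled sampler satisfying (9) has $\bar R\ge cB^2/d$.*

*Proof.* See Appendix A.9.

Propositions 4.1 and 5.1 give the main result. For $d\ge A$, $L\ge Ad$ and $0\le\epsilon\le1$,
$$\sup_{\text{models with }\mathcal I_L\le d}\ \ \inf_{\text{samplers of tolerance }\epsilon}R\ \asymp\ d\sqrt{\frac{\log(1+\epsilon L/d)}{\epsilon}},$$
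with absolute implied constants. For scheduled samplers under (9), the corresponding order is $(d/\epsilon)\log(1+\epsilon L/d)$. We have not optimized the constants, and those in the lower bounds are far from practical values.

## 6 Conclusion

Over stationary, correctly specified models with bounded information, one block size with full refreshes costs at least order $\sqrt L$ per observation in the worst case. Varying the block size on a fixed schedule reduces the cost to order $\log L$ under an entropy criterion. Letting revisions depend on the data and on the particle reduces their number to order $\sqrt{\log L}$, with an ESS guarantee at every date. No sampler that stores explicit paths improves on this order. The weights are essential, since equal weights bring the optimal rate back to order $\sqrt L$.

The constructions use exact conditional distributions. We have not determined when conditional sequential Monte Carlo updates can achieve the same rates in total computing time.

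## A Proofs

We use the inequalities $\|\pi-q\|^2\le\chi^2(\pi\|q)/4$, $\|\pi-q\|^2\le D(\pi\|q)/2$ and $D\le\chi^2$, together with three further facts.

First, if $U$ and $V$ are independent given $(Z,G)$, then
$$I(Z;V\mid G,U)\le I(Z,U;V\mid G)=I(Z;V\mid G). \tag{11}$$

Second, let $p$ and $p'$ be the densities of $Z$ given $G$ and given $(G,V)$, and let $u\ge0$ be a function determined by $G$. Evaluating $\log(p'/u)=\log(p/u)+\log(p'/p)$ at $Z$ gives
$$E\int p'\log(p'/u)=E\int p\log(p/u)+I(Z;V\mid G), \tag{12}$$
whenever the terms on the right are finite.

Third, the coupling (8) can be built one coordinate at a time, and hence measurably in the data. If the first $k-1$ coordinates agree, draw a common $z_k$ from the subprobability density $(g_k\wedge g_k')/(g_{k-1}\wedge g_{k-1}')$. In all remaining cases, draw the two new coordinates from densities proportional to $(g_k-g_k')_+$ and $(g_k'-g_k)_+$, each at its own prefix. The mass left over at a prefix of the first path is $g_{k-1}-\int(g_k\wedge g'_k)\,dz_k=\int(g_k-g_k')_+\,dz_k$, and similarly for the second path. By induction, the marginals are correct and the diagonal has density $g_k\wedge g_k'$.

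### A.1 Proof of Lemma 2.1

Given $\alpha_0$, the vector $y_{0:L-1}$ has mean $(\beta\phi^k\alpha_0)_k$, and its covariance matrix dominates the identity. By (11),
$$I(\alpha_0;y_{0:L-1}\mid y_{-m:-1})\le I(\alpha_0;y_{0:L-1})\le\frac{\beta^2}{2(1-\phi^2)}\le\kappa,$$
because $1-\phi^2\ge(1-e^{-2})/\ell$. Reversibility gives the same bound in the other direction.

Let $\Sigma$ be the prior covariance matrix of $\alpha_{s:t}$. The posterior covariance matrix is $\Sigma'=(\Sigma^{-1}+\beta^2\mathrm{Id})^{-1}$, and the posterior mean is $\beta\Sigma'y_{s:t}$. Hence
$$\operatorname{Cov}(X_i^*,\zeta_k)=\beta\sum_{j=s}^t\Sigma'_{ij}\operatorname{Cov}(y_j,\zeta_k).$$
The matrix $\Sigma'$ is the inverse of a positive definite matrix with nonpositive off-diagonal entries, so its entries are nonnegative. The covariance $\operatorname{Cov}(y_j,\zeta_k)$ is zero for $j<k$ and at least one for $j=k$. For $j>k$ it equals
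$$\beta^2\phi^{j-k}\operatorname{Var}(\alpha_k\mid y_{0:k-1})\big/\operatorname{Var}(y_k\mid y_{0:k-1})^{1/2}\ge0.$$
Thus $\operatorname{Cov}(X_i^*,\zeta_k)\ge\beta\Sigma'_{ik}$.

Finally, $0\preceq\Sigma-\Sigma'\preceq\beta^2\Sigma^2$. Every entry of $\Sigma-\Sigma'$ is therefore at most $\beta^2\sum_{j\in\mathbb Z}\phi^{2|j|}\le\beta^2(1+\ell)\le2\kappa$. It follows that $\Sigma'_{ik}\ge e^{-3}-0.02>1/40$. □

### A.2 Proof of Proposition 2.1

We may assume $K<\ell$. Let $G$ be an absolute constant chosen below, and suppose that $(G+2)\ell\le L$ and $t\ge2L$. For $g=1,\dots,G$, put
$$i_g=t-(g+1)\ell,\qquad\xi_g=\ell^{-1/2}\sum_{t-g\ell<k\le t-(g-1)\ell}\zeta_k.$$
Define
$$S(x)=\sum_g\xi_g\tanh x_{i_g},\qquad S^\circ=\sum_g\xi_g\tanh X^{t-g\ell}_{i_g}.$$
In chronological order, the terms of $S^\circ$ are martingale differences, so $E(S^\circ)^2\le G$. At the dates in $(t-g\ell,t]$, state $i_g$ has age in $(K,L-K]$. Hence $S(X^t)=S^\circ$ unless there is a refresh in $(t-G\ell,t]$.

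The vector $(\xi_g,X^*_{i_g})_g$ is centred Gaussian with unit variances. Lemma 2.1 gives $\operatorname{Cov}(\xi_g,X^*_{i_g})\ge1/400$. Gaussian integration by parts then gives $ES(X^*)\ge aG$, where $a=E[\operatorname{sech}^2(X^*_{i_1})]/400$ is an absolute constant.

The covariance matrix of this vector has diagonal blocks $\mathrm{Id}$ and $(e^{-|g-g'|})$, so its norm is at most 4. The expected squared gradient of $S$ in these $2G$ variables is at most $2G$. The Gaussian Poincaré inequality yields $\operatorname{Var}S(X^*)\le8G$. By Chebyshev's inequality and (3),
$$\Pr\{S(X^t)>aG/2\}\ge\frac12-\frac{32}{a^2G},\qquad\Pr\{S^\circ>aG/2\}\le\frac4{a^2G}.$$
With $G=\lceil144/a^2\rceil$, a refresh occurs in $(t-G\ell,t]$ with probability at least $1/4$. Therefore $f\ge1/(4G\ell)$ and $Lf\ge\sqrt L/(8G)$. □

### A.3 Proof of Lemma 4.1

Use the Markov property at $k$ and at $0$, then (11), and then stationarity:
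$$\begin{aligned}I(Z_{1:k};V_n\mid Z_0,V_{1:n-1})&=I(Z_k;V_n\mid Z_0,V_{1-m:n-1})\\&\le I(Z_k;V_n\mid V_{k+1-m:n-1})\\&=I(Z_0;V_{n-k}\mid V_{1-m:n-k-1}).\end{aligned}$$
By the chain rule, both sums in the lemma are therefore at most $I(Z_0;V_{1:L}\mid V_{1-m:0})\le d$. □

### A.4 Proof of Lemma 4.2

There is nothing to prove if Step 1 applies, so assume $\chi^2(\pi\|q)>\epsilon'$.

*Consistency.* Put $q_0=q_0'=\pi_0=1$ and $\lambda_0=0$. For $\tau>0$ we have $w_kq_k'=\pi_k$. Since $\lambda_{k+1}$ depends only on $z_{1:k}$,
$$\begin{aligned}(1+\tau\lambda_{k+1})\int q'_{k+1}\,dz_{k+1}&=q_k+\tau a_{k+1}\pi_k\\&=(1+\tau\lambda_k)q_k'+\tau(a_{k+1}-a_k)w_kq_k'\\&=(1+\tau\lambda_{k+1})q_k'.\end{aligned}$$
So $q'_r$ is a probability density with marginals $q_k'$.

*Choice of $\tau$.* From (6),
$$w_k\le\frac{1+\tau\lambda_k}{\tau a_k}\le\frac r\tau+\max_{j<k}w_j,$$
and hence $w_k\le1+r^2/\tau$. Thus $\chi^2(\pi\|q_r')=\int w_r\pi-1$ is continuous on $\tau>0$ by dominated convergence, and it tends to zero as $\tau\to\infty$. As $\tau\downarrow0$, induction on $k$ gives $w_k\to\pi_k/q_k$ almost everywhere under $\pi$. By Fatou's lemma, the divergence exceeds $\epsilon'$ for small $\tau$. The largest solution in Step 3 therefore exists. It is measurable in any parameters of $\pi$ and $q$, by continuity in $\tau$.

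*The inequality.* Let $E'$ denote expectation under $q'$. Under $q'$, the sequence $(w_k)$ is a bounded martingale. Put $v_i=E'(w_i-w_{i-1})^2$, so that $\sum_iv_i=\epsilon'$. Equation (6) and summation by parts give
$$q_k'-q_k=\tau M_kq_k',\qquad M_k=a_kw_k-\lambda_k=\sum_{i\le k}a_i(w_i-w_{i-1}).$$
Since $\log x\ge1-1/x$,
$$D(\pi_k\|q_k)-D(\pi_k\|q_k')\ge\int\pi_k\Big(1-\frac{q_k}{q_k'}\Big)=\tau E'[w_kM_k]=\tau\sum_{i\le k}a_iv_i.$$
Sum over $k$ and use $(r+1-i)a_i=1$ to obtain
$$\Gamma(\pi,q)-\Gamma(\pi,q')\ge\tau\epsilon'.$$
On the other hand,
$$\|q_k'-q_k\|^2=\frac{\tau^2}4(E'|M_k|)^2\le\frac{\tau^2}4\sum_{i\le k}a_i^2v_i.$$
Because $\sum_{k\ge i}(r+1-k)\le a_i^{-2}$, it follows that
$$\sum_k(r+1-k)\|q_k'-q_k\|^2\le\tau^2\epsilon'/4.$$
The two bounds together give (10). □

### A.5 Proof of Lemma 4.3

Pinsker's inequality, the Cauchy–Schwarz inequality and Lemma 4.1 show that
$$\sum_{k\ge1:\ 1\le n-k\le K}E\|\pi^n_k-\pi_k^{n-1}\|\le\sqrt{Kd/2}, \tag{13}$$
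and likewise $\sum_nE\int|b_n-b_{n-1}|\,dP\le\sqrt{2Ld}$. If $\epsilon L<d$, these bounds with $K=L$, together with (4), prove the lemma. Assume from now on that $\epsilon L\ge d$.

*The sides.* By induction, $\pi^n_{n-1}\ll\pi^{n-1}\ll q^{n-1}$ and $\chi^2(\pi^n\|q^n)\le\epsilon/4$ almost surely. Hence $F_n=E\Gamma(\pi^n,q^n)$ is finite, and $F_1=0$.

The passage from stage $n-1$ to stage $n$ has three effects on the potential.

- Changing the target to $\pi^n_{n-1}$ adds at most $d$ in expectation, by (12) and Lemma 4.1.
- Update (A1) removes some amount $\Delta_n\ge0$.
- Appending $z_n$ adds $D(\pi^n\|q^n)\le\epsilon/4$.

Since $F_L\ge0$, we obtain $\sum_{n=2}^LE\Delta_n\le2dL$.

Let $K=\lceil d/\epsilon\rceil$, so that $K\le\min\{L,2d/\epsilon\}$. By (10) with $\epsilon'=\epsilon/4$,
$$\sum_{k:\,n-k>K}\|q^n_k-q_k^{n-1}\|\le\Big(\sum_{j=K+1}^L\frac1j\Big)^{1/2}\frac{\Delta_n}{\sqrt\epsilon}\le\Delta_n\sqrt{\frac{\log(\epsilon L/d)}\epsilon}.$$
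After taking expectations and summing over $n$, these terms contribute at most $2LB$.

For the remaining $k$, the triangle inequality gives
$$\|q^n_k-q_k^{n-1}\|\le\sqrt\epsilon/2+\|\pi^n_k-\pi_k^{n-1}\|.$$
By (13) and (4), these terms contribute at most $L(K\sqrt\epsilon/2+\sqrt{Kd/2})\le2Ld/\sqrt\epsilon\le3LB$.

*The anchor.* Let $\psi(b,u)=b\log(b/u)-b+u\ge0$, so that $\partial_u\psi=1-b/u$. This derivative exceeds $\delta$ above the interval in Step 2 of (A2), and it is less than $-\delta$ below that interval. Therefore
$$\delta|u_n-u_{n-1}|\le\psi(b_n,u_{n-1})-\psi(b_n,u_n).$$
By (12) and $\int b_n\,dP=\int b_{n-1}\,dP=1$,
$$E\int\psi(b_n,u_{n-1})\,dP=E\int\psi(b_{n-1},u_{n-1})\,dP+I(Z_0;V_n\mid V_{1-m:n-1}).$$
Sum over $n$, using $\psi(b_m,u_m)=0$ and Lemma 4.1. This gives $\sum_nE\int|u_n-u_{n-1}|\,dP\le d/\delta\le13B$. □

### A.6 Proof of Proposition 4.1

Each move is a coupling of two laws determined by data already observed. By induction, the particle has conditional law $Q_{n^-,n^+}$ given the data, and it is properly weighted.

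*Tolerance.* Put $\gamma=\{(1+\delta)/(1-\delta)\}^2\le1+5\delta\le3/2$. The ratio of the true anchor posterior to the anchor law under $Q$ lies in $[1/\gamma,\gamma]$. Its variance is thus at most $25\delta^2=\epsilon/4$. Given the anchor, the two sides are independent, and each has $\chi^2$ divergence at most $\epsilon/4$. Hence
$$E[W_t^2\mid y_{0:t}]\le(1+\epsilon/4)^3\le1+\epsilon.$$

*Revisions.* Consider a move in which one side passes between $n-1$ and $n$, in either direction. Let $\bar b$ and $\bar u$ be the factors of the other side, and let $\nu_{n-1}$ and $\nu_n$ be the two anchor laws. For nonnegative functions $g$ and $g'$, the distance between their normalizations is at most $\int|g-g'|/\int g$. Since $(1+\delta)^2/(1-\delta)\le2$,
$$\|\nu_n-\nu_{n-1}\|\le\frac{\int\bar u\,|u_n-u_{n-1}|\,dP}{\int\bar u\,u_n\,dP}\le2\,\frac{\int\bar b\,|u_n-u_{n-1}|\,dP}{\int\bar b\,b_n\,dP}.$$

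Condition on the core. The further observations entering $\bar b$ and those entering $b_n$ are independent given $x_c$. By Bayes' formula, their joint law has density $\int\bar b\,b_n\,dP$ with respect to the product of their marginal laws. This density cancels the denominator above. Under the product law, $\bar b(x)$ has mean one for $P$-almost every $x$ and is independent of $(u_{n-1},u_n)$. Therefore
$$E\|\nu_n-\nu_{n-1}\|\le2E\int|u_n-u_{n-1}|\,dP.$$
A change of the anchor causes at most $L$ revisions.

On the event that the anchor is kept, its subprobability law is at most $\nu_n$, and hence at most $\gamma$ times the corresponding true posterior. By (8), the expected number of revisions on this event is at most $\gamma E\sum_{k<n}\|q^n_k-q_k^{n-1}\|$.

Each value of $n$ is used at most once per side in an epoch. By Lemma 4.3, an epoch, including its initial draw, has expected cost at most
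$$L+2\big(2L\cdot13B+\tfrac32\cdot5LB\big)=L+67LB.$$
An epoch has at least $L/2$ dates, so $R\le2+134B\le140B$ by (4). □

### A.7 Proof of Proposition 4.2

Note that $16d/\epsilon\le H\le18d/\epsilon$. If $H$ exceeds the epoch length, then $W_t=1$ and $\epsilon L/d\le36$. In that case the cost $L$ is at most a constant times $B^2/d$. Assume the contrary, so that $H\le L$.

*Cost.* We have
$$\sum_{n\le L}K_n\le\sum_{v\ge0}L2^{-v}\min\{L,H2^v\}\le LH\{3+\log_2(L/H)\}.$$
The starts of the stretches add at most $LH$ per epoch. Since $\epsilon L/d\ge16L/H$, it follows that $\bar R\le C(d/\epsilon)\log(1+\epsilon L/d)$.

*The sides.* Let $n_k\le n$ be the last stage at which coordinate $k$ was drawn, and put $r_k=n_k-k+1$. Then
$$q^n=\prod_kp(z_k\mid z_{k-1},V_{k:n_k}).$$
Take the least $v\ge0$ with $(H-1)2^v\ge r_k$. Coordinate $k$ is redrawn at the first multiple of $2^v$ after $n_k$, because $r_k+2^v\le H2^v$. Hence
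$$n-n_k\le2^v-1\le2r_k/(H-1).$$
With $\iota_i=I(Z_1;V_i\mid Z_0,V_{1:i-1})$, the chain rule and stationarity give
$$ED(\pi^n\|q^n)=\sum_{k=1}^n\ \sum_{i=r_k+1}^{n-k+1}\iota_i.$$
If $\iota_i$ occurs for a given $k$, then $i-1<n-k+1\le(i-1)\{1+2/(H-1)\}$. So it occurs at most $2(i-1)/(H-1)$ times. Also $I(Z_{1:k};V_n\mid Z_0,V_{1:n-1})=\sum_{j\le k}\iota_{n-j+1}$, so the first sum in Lemma 4.1 equals $\sum_{i\le n}(i-1)\iota_i$. Thus $ED(\pi^n\|q^n)\le2d/(H-1)$.

*The anchor.* Let the windows of a stretch run from $[s_0,t_0]$ to $[s_1,t_1]$. By the chain rule and (11), the expected divergence at the anchor is at most
$$I(x_c;y_{t_0+1:t_1}\mid y_{c-m:t_0})+I(x_c;y_{s_0:s_1-1}\mid y_{s_1:c+m-1})$$
throughout the stretch. By Lemma 4.1, these quantities sum to at most $2d$ over an epoch. Each stretch occupies at most a fraction $2/H$ of the epoch, so the time average is at most $4d/H$.

The quantity $E[W_t\log W_t]$ is the sum of the expected divergences of the anchor and the two sides. Its average is therefore at most $8d/(H-1)\le\epsilon/2$. □

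### A.8 Proof of Lemma 5.1

Let $F$ be the projection of $\mathbb R$ onto $[-3\sqrt J-1,\ \mu J+3\sqrt J+1]$. It is nondecreasing and 1-Lipschitz, and its oscillation is at most $\mu J+8\sqrt J$.

For $0\le v\le\mu$, let $U_v$ and $T_v$ be sums of $J$ and of $J-1$ independent signs with mean $v$. By Chebyshev's inequality,
$$\frac{d}{dv}EF(U_v)=\frac J2E[F(T_v+1)-F(T_v-1)]\ge J\Pr(-3\sqrt J\le T_v\le\mu J+3\sqrt J)\ge\frac{8J}9.$$
Integration and monotonicity give $EF(\sum\sigma_j^*)-EF(\sum\sigma_j)\ge8\mu J/9$. Consequently
$$2\sum_j\Pr(\sigma'_j\ne\sigma_j)\ge EF\Big(\sum\sigma'_j\Big)-EF\Big(\sum\sigma_j\Big)\ge\frac{8\mu J}9-e(\mu J+8\sqrt J).$$
The claim follows from $8/9-3/4>1/8$. □

### A.9 Proof of Proposition 5.1

*The coins.* Suppose for now that $Jh\ge d$. Put $n_0=0$ and $n_j=4^{j-1}$, so that $\ell_j=hn_j$. Fix $t\ge2L$ and integers $a_j\in[2\ell_j,3\ell_j)$.

Let $T_j=(t-n_j,\ t-n_{j-1}]$, which contains at least $3n_j/4$ dates. Let $\xi_j\in\mathbb R^d$ be $|T_j|^{-1/2}$ times the sum of the level-$j$ innovations over $T_j$. For a path $x$, let $U_j(x)$ be the unit vector in the direction of the level-$j$ part of $x_{t-a_j}$. If that part vanishes, let $U_j(x)$ be a fixed unit vector. With $X^*$ drawn from $\pi_t$ and $\operatorname{sign}(0)=1$, define
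$$\sigma_j=\operatorname{sign}\langle\xi_j,U_j(X^{t-n_j})\rangle,\quad\sigma_j'=\operatorname{sign}\langle\xi_j,U_j(X^t)\rangle,\quad\sigma_j^*=\operatorname{sign}\langle\xi_j,U_j(X^*)\rangle.$$

The vector $\xi_j$ is standard normal and independent of the seed and of $y_{0:t-n_j}$. The seed and these data determine $X^{t-n_j}$ and $\sigma_{j+1},\dots,\sigma_J$. Hence $\sigma$ is uniform on $\{-1,1\}^J$. The laws of $\sigma'$ and $\sigma^*$ are within distance $e_t$.

The $\sigma_j^*$ are independent, because the levels are independent under both the model and the posterior. Let $Y$ be the level-$j$ part of $X^*_{t-a_j}$. The $d$ coordinate pairs of $(\xi_j,Y)$ are independent standard bivariate normal vectors. By Lemma 2.1, their common correlation satisfies
$$\rho\ge\frac1{40}\sqrt{\frac{3n_j\kappa}{4\ell_j}}\ge\frac1{500\sqrt{Jh}}.$$
Conditioning on $Y$ gives $E\sigma_j^*\ge\Pr(|G|\le\rho|Y|)$, where $G$ is an independent standard normal variable. The Paley–Zygmund inequality gives $\Pr(|Y|^2\ge d/2)\ge1/12$. Since $d\le Jh$, there is an absolute constant $c_0\in(0,1)$ such that
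$$E\sigma_j^*\ge\mu\equiv c_0\sqrt{d/(Jh)}.$$

*Choice of $h$ and $J$.* Put
$$c_1=(c_0/96)^2,\qquad h=\big\lfloor\min\{L/4,\ c_1d/\epsilon\}\big\rfloor,\qquad J=\lfloor\log_4(L/h)\rfloor,$$
where $d/0=\infty$. Take $A$ so large that $A\ge1/c_1$ and $\lfloor\log_4A\rfloor\ge2/c_1$. Then $h,J\ge1$, $h4^J\le L$ and
$$h\ge(c_1/2)\min\{L,d/\epsilon\}\ge c_1d/2.$$
If $h<d$, then $L/h>A$ and so $J\ge2/c_1$. Thus $Jh\ge d$ in all cases.

We also have $L/h\ge\epsilon L/d$. Considering the cases $\epsilon L\le d$ and $\epsilon L>d$ separately, we find an absolute constant $c_2>0$ such that
$$\mu\sqrt J\ge96\sqrt\epsilon,\qquad hJ\ge c_2B^2/d. \tag{14}$$

*Proof of (i).* By (3), Lemma 5.1 applies with $e=\frac34\sqrt\epsilon$. Together with (14), it gives
$$\sum_j\Pr(\sigma_j'\ne\sigma_j)\ge\mu J/32.$$
If $\sigma_j'\ne\sigma_j$, then state $t-a_j$ was revised at some date in $(t-n_j,t]$. Its age at that date lay in $(\ell_j,3\ell_j)$.

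Let $C_t^j$ count the revisions at date $t$ with age in $(\ell_j,3\ell_j)$. Averaging over the $\ell_j$ choices of each $a_j$ gives
$$\sum_{j=1}^J\frac1{\ell_j}\sum_{k=0}^{n_j-1}EC^j_{t-k}\ge\frac{\mu J}{32}. \tag{15}$$
The $J$ ranges of ages are disjoint, and $n_j/\ell_j=1/h$. Averaging (15) over $t$ therefore yields
$$R\ge\frac{h\mu J}{32}=\frac{c_0}{32}\sqrt{dhJ}\ge\frac{c_0\sqrt{c_2}}{32}\,B.$$

*Proof of (ii).* Jensen's and Pinsker's inequalities give $e_t^2\le E[W_t\log W_t]/2$. By (9), the dates with $e_t\le\frac34\sqrt\epsilon$ have lower density at least $5/9$.

At such a date, let $\mathcal J$ be the set of levels $j$ for which state $t-a_j$ is not scheduled at any date in $(t-n_j,t]$. This set is non-random, and $\sigma_j'=\sigma_j$ on it. Lemma 5.1, applied to these coordinates alone, gives $\mu\sqrt{|\mathcal J|}\le48\sqrt\epsilon$. By (14), $|\mathcal J|\le J/4$.

At these dates, (15) therefore holds with scheduled states in place of revisions and with right side $3J/4$. Averaging over $t$ gives
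$$\bar R\ge\frac{5hJ}{12}\ge\frac{5c_2}{12}\,\frac{B^2}d.\qquad\square$$
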